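\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Competing with finite-state policies\\ under feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning when the benchmark is a set of finite-state
policies that react to what they observe, and the observations are described by a
feedback graph. Only the two extreme graphs had been analyzed: the regret over $T$ rounds
is of order $\sqrt T$ with full information, and Feige, Koren and Tennenholtz showed that
it is $T/(\log T)^{\Theta(1)}$ with bandit feedback. This work classifies all directed
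graphs. There are exactly four classes. If the policies have $S$ states in total, with
$\log T\le S\le \exp((\log T)^{1/4})$, their minimax regrets are
\[
\Theta(\sqrt{T\log S}),\qquad T e^{-\Theta(\sqrt{\log T\log\log T})},\qquad
T/(\log T)^{\Theta(1)},\qquad \Theta(T).
\]
The second rate is new. It holds for every incomplete graph in which some action reveals
all losses, such as apple tasting and one-sided feedback. Thus a single revealing action
beats every power of the logarithm, while a single missing edge rules out every bound of
the form $C(S)\,T^{1-\delta}$ with a fixed $\delta>0$.
\end{abstract}

\section{Introduction}
Many decision rules react to their own experience. A driver changes route after a bad
day, a shop raises its order after selling out, and a radio leaves a channel after two
collisions. Such rules are finite-state machines, and it is natural to ask a learner to
perform as well as the best rule in a given collection. This is a game of $T$ rounds. An
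adversary fixes the losses of $K$ actions in advance, and the player picks one action per
round. The regret is the expected loss of the player minus the loss that the best rule
would have suffered had it been followed from the start.

The difficulty of this game depends on the feedback. With full information the player can
simulate every rule, and the regret is of order $\sqrt T$. With bandit feedback the player
loses track of the state of a rule as soon as it stops following it. Feige, Koren and
Tennenholtz \cite{fkt} showed that the regret is then sublinear, but only by a power of
$\log T$. They pointed out that this is an exponential gap between the two kinds of
feedback.

Most applications lie between these extremes. For example, a shop that stocks ten units
also learns what it would have earned by stocking fewer. Feedback graphs \cite{ms} are the
standard model of such side observations, and their effect on the regret against
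\emph{fixed actions} has been classified \cite{acdk}. Against finite-state policies, as far
as we know, it has remained open which side observations remove the exponential gap,
whether any rate lies inside the gap, and which graphs allow sublinear regret at all. We
answer these three questions.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Feedback graph} & \textbf{Minimax regret} & \textbf{Examples}\\
\midrule
$G$ complete & $\Theta(\sqrt{T\log S})$ & experts\\
$G^*$ complete, $G$ incomplete & $Te^{-\Theta(\sqrt{\log T\log\log T})}$ & apple tasting, one-sided, stars\\
$G^*$ strongly observable, incomplete & $T/(\log T)^{\Theta(1)}$ & bandits, loopless clique\\
$G^*$ not strongly observable & $\Theta(T)$ & loopless directed triangle\\
\bottomrule
\end{tabular}
\caption{Regret against policies with $S$ states in total, for
$\log T\le S\le\exp((\log T)^{1/4})$. The closure $G^*$ is given in
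Definition~\ref{def:closure}.}\label{tab:main}
\end{table}

\subsection{Contributions}
We associate with each feedback graph $G$ a closure $G^*$, which records what the player
can observe without losing the state of the policy it is following. We show that $G$ and
$G^*$ determine the minimax regret as in Table~\ref{tab:main}.

The main result is the second row. For the lower bound we build a recursive adversary
against which paying for full information does not help at any time scale. With $O(D^2)$
states it forces regret $T^{1-1/D}$, up to a power of $\log T$ that depends on $D$. For the
upper bound we give a threshold algorithm and apply it recursively, using the revealing
action to evaluate the previous stage of the recursion. Both constructions are best at
depth about $\sqrt{\log T/\log\log T}$, where they match up to the constant in the
exponent.

The first, third and fourth rows also hold for every sufficiently large fixed $S$. In the
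second row, for fixed $S$, we place the regret between $T^{1-O(1/\sqrt S)}$ and the stated
rate. This separates the four classes for large fixed $S$, but it does not give the exact
rate of the second class in that regime. In the third row we do not determine the power of
the logarithm.

\subsection{Related Work}
Finite-state benchmarks with full information go back to \cite{fmg}. The bandit version is
due to \cite{fkt}, which is the closest work to ours. For $k$ policies with $s$ states each,
it gives the upper bound $O(\sqrt{ks}\,T\log\log T/\log^{1/4}T)$, and for $k=s=3$ the lower
bound $\Omega(T/\log^{3/2}T)$. The upper bound applies to every graph with all self-loops,
and we know of no better bound for any incomplete graph. Bandits with expert advice
\cite{acfs} are different, because there the advice stays available after the player
deviates from it.

Against fixed actions, the regret is of order $\sqrt T$, $T^{2/3}$ or $T$ according to
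whether the graph is strongly observable, weakly observable or unobservable \cite{acdk}. A
classification with switching costs was obtained recently in \cite{cccefk}.

Our proofs use several known tools. From \cite{fkt} we take the device of writing random
permutations into the losses, the use of target values to decide when to leave a policy,
and the principle that a sequence is nearly constant at a random scale (see also
\cite{drucker}). The multi-scale random walk is from \cite{ddkp} and was applied to
stateful policies in \cite{fkt}. We give it Laplace increments, as in private continual
counting \cite{dnpr,css}. Using an earlier algorithm as a baseline to shrink the range of
the losses is the idea behind the bootstrapping in \cite{pz}, which concerns learning with
little memory. One of our encodings is the usual way to build one-out-of-$n$ oblivious
transfer from one-out-of-two \cite{np}.

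\section{Problem Formulation}
Let $G$ be a known directed graph on the actions $[K]$, where $K\ge2$. Self-loops may be
present or absent. Let $N(a)$ be the set of out-neighbors of $a$. The graph is
\emph{complete} if $N(a)=[K]$ for every $a$, and an action $v$ is \emph{revealing} if
$N(v)=[K]$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the
player chooses $a_t$, possibly at random, suffers $\ell_t(a_t)$, and observes $\ell_t(b)$
for all $b\in N(a_t)$.

A \emph{machine} is a finite-memory player that receives the same feedback. It has states
$[S]$, an action map $f:[S]\to[K]$, and measurable transition maps
$g_q:[0,1]^{N(f(q))}\to[S]$. Each initial state $q_1$ defines a policy, whose
\emph{trajectory} is
\[
q_{t+1}=g_{q_t}\big((\ell_t(b))_{b\in N(f(q_t))}\big).
\]
A collection of $k$ policies with $s$ states each is covered by their disjoint union, a
machine with $S=ks$ states. The player knows the machine, and its regret is
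\[
\E\Big[\sum_{t=1}^T\ell_t(a_t)\Big]-\min_{q_1\in[S]}\sum_{t=1}^T\ell_t(f(q_t)).
\]
We write $R_T(G,S)$ for the minimax regret of the worst machine with at most $S$ states.
With self-loops only, this is the model of \cite{fkt}. Logarithms are natural unless
marked otherwise, and we place no limit on the player's computation.

\section{Lower Bounds with Feedback Graphs}
Suppose that the player is following a policy that asks for action $a$. The player can
substitute any $a'$ with $N(a')\supseteq N(a)$ and still compute the next state. This leads
to the following definition.

\begin{defn}\label{def:closure}
The closure $G^*$ is the graph with out-neighborhoods
\[
N^*(a)=\bigcup_{a':\,N(a')\supseteq N(a)}N(a').
\]
It is strongly observable if, for every $b$, either $b\in N^*(b)$ or $b\in N^*(a)$ for all
$a\ne b$.
\end{defn}

If $N(a)$ is maximal under inclusion, then $N^*(a)=N(a)$. Hence $G^*$ is complete exactly
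when $G$ has a revealing action.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following hold for $T\ge5$.\\
$(i)$ If $G$ is complete and $4\le S\le 2^T$, then $R_T(G,S)\ge c_0\sqrt{T\log S}-2$.\\
$(ii)$ If $G$ is incomplete and has a revealing action, then for every integer $D\ge1$ with
$S\ge1309D^2$ and $T\ge(3D+8)2^D$,
\[
R_T(G,S)\ge T^{1-1/D}\,\big(C_0D\log^{3/2}T\big)^{-D-2}-2 .
\]
$(iii)$ If $G$ has no revealing action and $S\ge5488$, then
$R_T(G,S)\ge c_0T/\log^{3/2}T-2$.\\
$(iv)$ If $G^*$ is not strongly observable and $S\ge4$, then $R_T(G,S)\ge T/8-2$.
\end{theorem}

Parts $(ii)$ and $(iii)$ come from a game in which tracking one trajectory is free and
tracking several is expensive.

\begin{defn}
The shuffle game has $n$ paths, $L$ periods and a random array of losses
$y_t(i)\in[0,1/2]$. Paths are mapped to $n$ labels by uniform random bijections
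$\pi_1,\dots,\pi_{L+1}$, which are independent of each other and of the array. The record
of the label $\pi_t(i)$ in period $t$ is $(y_t(i),\pi_{t+1}(i))$. In each period the player
names a label and sees its record. The player then either pays the loss in that record, or
\emph{inspects}, which means that it pays $1$ and sees the records of all labels. The
\emph{excess} of the player is its expected payment minus the expected total loss of path
$n$.
\end{defn}

\begin{lemma}\label{lem:reduce}
Fix a shuffle game with $n$ paths and $L$ periods.\\
$(i)$ Let $G$ be incomplete with a revealing action. If every player has excess at least
$X$, then $R_T(G,S)\ge X-2$ for $S\ge17n(n+4)$ and $T\ge(n+4)L$.\\
$(ii)$ Let $G$ have no revealing action, let every action be observed by some action, and
let $n=7$. If every player who never inspects has excess at least $X$, then
$R_T(G,S)\ge X-2$ for $S\ge5488$ and $T\ge7L$.
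\end{lemma}

A path with a constant advantage, as in the bandit lower bound of \cite{fkt}, is of no use
in case $(i)$, because a short inspection would find it. Algorithm~\ref{alg:adv} hides the
advantage recursively. At level $j$ it distinguishes the \emph{weak} paths $B_j$ from the
\emph{strong} paths $A_j$, where
\[
B_j=\{3j+1,3j+2,3j+3\},\qquad A_j=\{3j+4,\dots,n\},\qquad A_{j-1}=B_j\cup A_j .
\]

\begin{algorithm}[t]
\caption{Recursive adversary}\label{alg:adv}
\begin{algorithmic}
\State Input: integers $D,M\ge1$ and $\alpha\in(0,1/2]$.
\State Set $n=3D+4$, $\eta=1/(6n)$, $J=\lfloor\log_2M\rfloor+1$, $\kappa=J^{-3/2}/3$,
$\phi(x)=\eta/(1+e^{-x})$.
\State An array of level $0$ has one period, with $y_1(i)=\alpha\one(i\in B_0)$.
\State An array of level $j\ge1$ has $L_j=(2M)^j$ periods and is drawn as follows.
\State Draw independent $\xi_1,\dots,\xi_M$ with density proportional to $e^{-\sqrt J|x|}$.
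\State Set $W_0=0$ and $W_m=W_{\rho(m)}+\xi_m$, where $m-\rho(m)$ is the largest power of
$2$ dividing $m$.
\For{$m=1,\dots,M$, independently given $W$}
\State Let $U_m=i$ with probability $\phi(W_m+\kappa\one(i\in B_j))$ for each $i\in A_{j-1}$,
and $U_m=3j$ otherwise.
\State Draw a permutation $\sigma_m$ of $[n]$ uniformly, subject to $\sigma_m(U_m)=3j$ and
$\sigma_m(i)=i$ for $i<3j$.
\State \emph{Segment $m$:} draw a new array of level $j-1$ and give each path $i$ the losses
of its path $\sigma_m(i)$.
\State \emph{Gap $m$:} append $L_{j-1}$ periods in which all losses are $0$.
\EndFor
\State Output: an array of level $D$.
\end{algorithmic}
\end{algorithm}

A path is weak at level $j$ only in that it is slightly more likely to be weak at level
$j-1$. Inspecting within one segment says nothing about this, because all segments have the
same law up to a renaming of the paths. To compare two paths across segments, the player
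must inspect a whole gap, which costs more than can be gained. Following one path across
segments is free, but then the walk $W$ masks the shift $\kappa$.

\begin{lemma}\label{lem:shuffle}
Consider the shuffle game on the output of Algorithm~\ref{alg:adv}. If $\alpha\le1/(2M)$, or
if the player never inspects, then the excess is at least
$2\eta\alpha(\kappa\eta/100)^DL_D$.
\end{lemma}

The stakes shrink from one level to the next, so a constant-factor gain at a low level
would outweigh everything that the player loses at the top. The proof therefore shows that
the player gains nothing at all at the lower levels.

\section{Algorithms with Feedback Graphs}
Both of our algorithms rest on one subroutine, which plays the following \emph{step game}.
Maps $F_t:[S]\to[S]$ and costs $c_t(q)\in[0,\Lambda]$ are fixed in advance for $t\le H$. In
step $t$ the player may \emph{rest}, which costs $1$ and reveals nothing. Otherwise it picks
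a state $q$, pays $c_t(q)$, and observes $c_t(q)$ and $F_t(q)$. A trajectory is a sequence
with $q_{t+1}=F_t(q_t)$.

\begin{algorithm}[t]
\caption{Priority thresholds}\label{alg:thr}
\begin{algorithmic}
\State Input: integers $S,\Lambda\ge1$ and $r\ge2$. Set $Q=Sr$, $P=Q^r$,
$H=\Lambda P^{r^2}$ and $\lambda=r$.
\State Draw $k$ uniformly from $\{0,\dots,r^2-1\}$ and set $h=\Lambda P^k$.
\For{$t=1,\dots,H$}
\If{$h$ divides $t-1$}
\State Draw $i\in[r]$, giving each value $i<r$ probability $\gamma_i=Q^{i-r}$.
\State If $i<\lambda$, launch a probe: set $\lambda=i$ and $Z=0$, and draw $q$ uniformly
from $[S]$.
\EndIf
\If{$\lambda=r$}
\State Rest.
\Else
\State Pick $q$. Update $Z\gets Z+c_t(q)-\lambda/r$ and $q\gets F_t(q)$.
\State If $Z>h$, abandon the probe: set $\lambda=r$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:thr}, a probe of level $\lambda$ follows a random trajectory for as
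long as its cost keeps to the rate $\lambda/r$. A more demanding probe may interrupt it, but
such probes are launched far less often. Each level therefore has time to find the best
trajectory between two interruptions.

\begin{lemma}\label{lem:thr}
In a step game with $H=\Lambda(Sr)^{r^3}$ steps, the expected cost of
Algorithm~\ref{alg:thr} exceeds the cost of any trajectory by at most $41H/r$.
\end{lemma}

The error per step, $41/r$, does not depend on the range $\Lambda$. This is what allows a
recursion. Call a strategy for $n$ rounds an \emph{$(n,\epsilon)$-strategy} if its regret is
at most $\epsilon n$ on every loss sequence. Algorithm~\ref{alg:ref} treats such a strategy
as the resting option and measures losses relative to it, in units of $\epsilon$. The
revealing action lets the player evaluate the old strategy without losing the current
trajectory.

\begin{algorithm}[t]
\caption{Refinement with a revealing action $v$}\label{alg:ref}
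\begin{algorithmic}
\State Input: an $(n,\epsilon)$-strategy $\mathcal A$ with $\epsilon\le1$, and an integer
$r\ge2$.
\State Run Algorithm~\ref{alg:thr} with $\Lambda=\lceil2/\epsilon\rceil$. One step consists
of $B=\lceil r/\epsilon\rceil$ blocks of $n$ rounds.
\State To rest, run a fresh copy of $\mathcal A$ on each block of the step.
\State To pick a state $q$:
\State\qquad Follow the machine from $q$, except in one uniformly random block, where $v$ is
played.
\State\qquad For that block, compute the loss $y$ of the trajectory and the expected loss
$d$ of $\mathcal A$.
\State\qquad Report the cost $1+(y-d)/(\epsilon n)$ and the state of the trajectory at the
end of the step.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
The following statements hold.\\
$(i)$ If $G$ is complete, then $R_T(G,S)\le\sqrt{(T/2)\log S}$.\\
$(ii)$ If $G$ has a revealing action, $S\le\exp((\log T)^{1/4})$, and $T$ exceeds an absolute
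constant, then
\[
R_T(G,S)\le T\exp\Big(-\tfrac1{25}\sqrt{\log T\log\log T}\Big).
\]
$(iii)$ If $G^*$ is strongly observable, then
\[
R_T(G,S)=O\bigg(KT\Big(\frac{\log(S\log T)}{\log T}\Big)^{1/3}\bigg).
\]
\end{theorem}

Each refinement divides $\epsilon$ by a power of $\log T$ and multiplies the horizon by
roughly a power of $1/\epsilon$. Reaching accuracy $\epsilon$ thus requires
$\log T\approx\log^2(1/\epsilon)/\log\log T$, which is the rate in $(ii)$. Each level of
Algorithm~\ref{alg:adv} makes the same exchange from the side of the adversary.

\section{Evaluation on Standard Graphs}
Take $D=\lfloor\sqrt{\log T/\log\log T}\rfloor$ in Theorem~\ref{thm:lower}$(ii)$. For large $T$
this needs at most $\log T$ states, and it gives the lower bound
$T\exp(-(3+o(1))\sqrt{\log T\log\log T})$. Together with the other parts of
Theorems~\ref{thm:lower} and~\ref{thm:upper}, this proves the classification.

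\begin{corollary}
For every fixed directed graph $G$, as $T\to\infty$ with
$\log T\le S\le\exp((\log T)^{1/4})$, the minimax regret $R_T(G,S)$ is given by
Table~\ref{tab:main}.
\end{corollary}

The apple-tasting graph has $N(1)=\{1,2\}$ and $N(2)=\emptyset$, and one-sided feedback has
$N(a)=\{1,\dots,a\}$. Both are in the second class, as is a complete graph with one edge
removed. A graph with all self-loops and no revealing action is in the third class, however
dense it is.

The order of difficulty differs from the one for fixed actions \cite{acdk}. Suppose that
$K\ge3$, one action reveals everything, and the others reveal nothing. Against fixed actions
this graph has regret $T^{2/3}$ and is harder than bandits. Against finite-state policies it
is easier than bandits. The loopless directed triangle also has regret $T^{2/3}$ against
fixed actions, but against four states it cannot be learned at all.

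\section{Conclusion}
This work classifies feedback graphs by their minimax regret against finite-state policies.
A polynomial rate with an exponent independent of $S$ requires full information. A revealing
action gives an intermediate rate, and sublinear regret for every $S$ is possible exactly
when the closure is strongly observable.

Three questions are not resolved here: the constant in the exponent for the second class,
whether that class has polynomial regret for each fixed $S$, and the power of the logarithm
for the third class. Our lower bounds also use real-valued losses to carry messages. It
would be interesting to extend them to finite partial monitoring games.

\begin{thebibliography}{99}\small
\bibitem{acdk} N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with
feedback graphs: beyond bandits. COLT, 2015.
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic
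multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{cccefk} N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and
T. Koren. The price of partial information with switching costs: a complete
characterization for feedback graphs. arXiv:2606.03851, 2026.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.
\bibitem{css} T.-H. H. Chan, E. Shi and D. Song. Private and continual release of
statistics. \emph{ACM Transactions on Information and System Security}, 2011.
\bibitem{ddkp} O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs:
$T^{2/3}$ regret. STOC, 2014.
\bibitem{drucker} A. Drucker. High-confidence predictions under adversarial uncertainty.
\emph{ACM Transactions on Computation Theory}, 2013.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under
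continual observation. STOC, 2010.
\bibitem{fmg} M. Feder, N. Merhav and M. Gutman. Universal prediction of individual
sequences. \emph{IEEE Transactions on Information Theory}, 1992.
\bibitem{fkt} U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with
stateful policies. FOCS, 2014. arXiv:1407.7635.
\bibitem{ms} S. Mannor and O. Shamir. From bandits to experts: on the value of
side-observations. NIPS, 2011.
\bibitem{np} M. Naor and B. Pinkas. Oblivious transfer and polynomial evaluation. STOC,
1999.
\bibitem{pz} B. Peng and F. Zhang. Online prediction in sub-linear space. SODA, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:lower}}
We use three conventions here and in Appendix~\ref{app:reduce}.

First, it suffices to bound the expected regret on a random loss sequence that is drawn
independently of the player.

Second, all nominal losses lie in $\{0,1/2,1\}$. To \emph{write} a symbol
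$s\in\{0,\dots,C-1\}$ on an action with nominal loss $x$, we give that action the loss
$|x-1/(CT+s)|$. Anyone who observes this loss recovers $x$ and $s$, even without knowing
$T$. Writing changes the regret by at most $2$, so we compute with nominal losses.

Third, to \emph{share} an element of a finite abelian group among several places, we write
there group elements, called pieces, that are uniform subject to having the given sum. An
observer who misses one piece sees only independent uniform pieces.

\begin{proof}
$(i)$ In each round one of the actions $1,2$, chosen uniformly, has loss $0$, and all other
actions have loss $1$. Take $k=\lfloor S/2\rfloor$ policies with two states each, one for
each of these two actions. On every action, write $k$ independent uniform bits that give the
next states of the policies. The player loses at least $T/2$ in expectation. From independent
uniform initial states, the policies have independent Binomial$(T,1/2)$ losses. By the
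standard estimate, their expected minimum is at most $T/2-\Omega(\sqrt{T\log k})$ for
$2\le k\le2^T$.

$(ii)$ Let $n=3D+4$, $M=\lfloor\frac12(T/(n+4))^{1/D}\rfloor\ge1$ and $\alpha=1/(2M)$. Then
\[
17n(n+4)\le1309D^2,\qquad \frac{2^{-D}T}{n+4}\le L_D\le\frac T{n+4},\qquad
\alpha\ge T^{-1/D}.
\]
Lemmas~\ref{lem:reduce}$(i)$ and~\ref{lem:shuffle} give
\[
R_T(G,S)\ge T^{1-1/D}\,\frac{2\eta}{n+4}\Big(\frac{\kappa\eta}{200}\Big)^D-2 .
\]
The claim follows from $1/\eta\le42D$, $n+4\le11D$ and $1/\kappa\le3(\log_2T)^{3/2}$.

$(iii)$ If some action is observed by no action, then $(iv)$ applies. Otherwise use
Lemmas~\ref{lem:reduce}$(ii)$ and~\ref{lem:shuffle} with $D=1$, $\alpha=1/2$ and
$M=\lfloor T/14\rfloor$. For $T<14$ the bound is trivial if $c_0$ is small.

$(iv)$ There are $a\ne b$ with $b\notin N^*(a)\cup N^*(b)$. Let $\ell_t(a)=1/2$ and
$\ell_t(b)=z_t\in\{0,1\}$, and let all other losses be $1$. If no action observes $b$, take
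all $z_t$ equal to a single fair bit. The regret against the constant policies $a$ and $b$ is
then at least $T/4$.

Otherwise some action observes $b$. By the choice of $a$ and $b$, every such action misses an
element of $N(a)$ and an element of $N(b)$. In particular, both sets are nonempty. Draw
independent fair bits $u_t,h_t(0),h_t(1)$ and set $z_t=h_t(u_t)$. In round $t$, share the
message
\[
\big(u_t\oplus u_{t+1},\,h_{t+1}(0),\,h_{t+1}(1)\big)
\]
among $N(a)$, and share it again, independently, among $N(b)$. The machine has four states
$(u,z)$. It plays $b$ if $z=0$ and $a$ if $z=1$. In both cases it reads the message, so it
can move from $(u_t,z_t)$ to $(u_{t+1},z_{t+1})$. This trajectory has expected loss $T/4$.

Give the player all the bits $h_t(\cdot)$ in advance. In a round in which it observes $b$, it
learns $z_t$ and nothing about the message. In any other round it learns at most
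$u_t\oplus u_{t+1}$. Fix its observations before round $t$, and let $s$ be the last round in
which it observed $b$, with $s=0$ if there is none. Flipping every $u_{t'}$ with $t'>s$ leaves
the probability of these observations unchanged. Hence $u_t$ is conditionally uniform, and
the expected loss in round $t$ is at least
\[
\E\min\Big\{\frac12,\frac{h_t(0)+h_t(1)}2\Big\}=\frac38 . \qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
\begin{proof}
In both cases we choose actions $a,b,v$ with $b\notin N(a)$ and $b\in N(v)$, so that
$v\ne a$. Each period of the shuffle game becomes some \emph{reading rounds} followed by four
\emph{guessing rounds}. Rounds left over at the end have zero losses.

In each guessing round, a fresh uniform element of $\{a,v\}$ has loss $0$ and all other
actions have loss $1$. The \emph{message} of label $\pi_t(i)$ consists of $\pi_{t+1}(i)$ and
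four hints in $\{a,v\}$, one for each guessing round. A hint names the zero-loss action,
except with probability $y_t(i)/4$, and all hint errors are independent. There are $16n$
possible messages.

Playing the hints of path $i$ costs $y_t(i)$ in expectation. A player who has seen only this
message cannot do better, even when given the array and the labelings, because each hint is
then correct with conditional probability $1-y_t(i)/4\ge1/2$. A player who has seen no
message loses at least $2$ in expectation in the guessing rounds.

$(i)$ Let $v$ be revealing, and take any $a,b$ with $b\notin N(a)$. There is one reading round
for each label. In that round $a$ has loss $0$, all other actions have loss $1$, and the
message of the label is written on $b$.

The machine plays $v$ in the round of its own label and $a$ in the other reading rounds. It
then plays its hints and takes its next label. It stores its position in the period and
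either a label or a message, so $17n(n+4)$ states suffice. The trajectory that follows path
$n$ has expected loss $1+y_t(n)$ in period $t$.

Given a player on $G$, we define a shuffle player who simulates it and draws the guessing
rounds and hint errors itself. Say that the original player \emph{reads} when it plays an
action other than $a$ in a reading round. At the first read, the shuffle player names the
label of that round. At the second read, it inspects. If there is no read, it names any
label. It thus has every record that the simulation needs.

With exactly one read, of path $i$, the original player has conditional expected loss at
least $1+y_t(i)$. With no read, or with two or more, its conditional expected loss is at least
$2$. Its total expected loss is therefore at least $L$ plus the expected payment of the
shuffle player, and its regret is at least $X$.

$(ii)$ Choose $a$ with $N(a)$ maximal under inclusion, so that $N(a)\neq\emptyset$. Choose
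$b\notin N(a)$ and an action $v$ that observes $b$. By maximality, no action observes all of
$N(a)\cup\{b\}$. Identify the seven labels with distinct strings $u\in\{0,1\}^3$, and the
messages with $\mathbb Z_{112}$.

There are three reading rounds, in which all nominal losses are $0$. The message of $u$ is
shared among the following places: in round $k$, the action $b$ if $u_k=1$, and all actions in
$N(a)$ if $u_k=0$. Different labels are shared independently, and the symbol written on an
action lists all the pieces placed there.

With label $u$, the machine plays $v$ in round $k$ if $u_k=1$ and plays $a$ otherwise, and it
adds up its pieces. It then plays its hints and takes its next label. It stores a position, a
label and a partial sum, which takes $7\cdot7\cdot112=5488$ states. The trajectory that
follows path $n$ has expected loss $y_t(n)$ in period $t$.

Let $e_k=1$ if the player observes $b$ in reading round $k$, and $e_k=0$ otherwise. The player
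misses a piece of every label $u\ne e$. A shuffle player can therefore simulate the first two
rounds with uniform pieces. Once the third action is chosen, it names the label $e$, or any
label if $e$ is not one. It makes the pieces of $e$ sum to the message of $e$, and keeps all
other visible pieces uniform. This player never inspects, and its expected payment is at most
the expected loss of the original player.
\end{proof}

\section{Proof of Lemma \ref{lem:shuffle}}
\begin{proof}
Let $w(x)=\phi(x+\kappa)-\phi(x)>0$ and $w_m=w(W_m)$. We write $\E[Y;\mathcal E]$ for
$\E[Y\one(\mathcal E)]$.

\medskip\noindent\emph{The walk.}
Fix $0\le s<m\le M$, and let $\one_{>s}$ indicate the coordinates after $s$. Adding
$\kappa\one_{>s}$ to $W$ changes $\xi_k$ only if $\rho(k)\le s<k$. For each of the $J$ possible
values of $k-\rho(k)$ there is at most one such $k$. So the density of $W$ changes by a factor
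of at most $e^{\kappa J^{3/2}}=e^{1/3}$ in either direction. Since $|(\log\phi')'|\le1$, the
same shift changes $w_m$ by a factor of at most $e^\kappa\le e^{1/3}$. As $e^{2/3}<2$, a change
of variables gives, for every measurable $\Psi\ge0$,
\begin{equation}\label{eq:shift}
\tfrac12\,\E[w_m\Psi(W)]\le\E[w_m\Psi(W+\kappa\one_{>s})]\le2\,\E[w_m\Psi(W)].
\end{equation}
Each $W_m$ is a sum of at most $J$ independent increments of variance $2/J$. Hence
$\Pp(|W_m|\le2)\ge1/2$. Since $\phi'\ge\eta/25$ on $[-3,3]$, we get $\E w_m\ge\kappa\eta/50$.

\medskip\noindent\emph{Expected losses.}
At level $j$, all strong paths have the same expected total loss $V_j$, and all weak paths
have the same expected total loss $V_j+\Delta_j$. This holds at level $0$ with $V_0=0$ and
$\Delta_0=\alpha$. It follows by induction, because $\sigma_m$ sends a path in $A_{j-1}$ either
to $3j\in B_{j-1}$ or into $A_{j-1}$. Moreover,
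\begin{equation}\label{eq:values}
V_j=MV_{j-1}+\Delta_{j-1}\sum_{m=1}^M\E\phi(W_m),\qquad
\Delta_j=\Delta_{j-1}\sum_{m=1}^M\E w_m .
\end{equation}
In particular, $\Delta_D\ge\alpha(M\kappa\eta/50)^D=\alpha(\kappa\eta/100)^DL_D$.

\medskip\noindent\emph{The inductive claim.}
Play the shuffle game on an array of level $j$, and tell the player the first label of a
\emph{marked} path $I$. This path is independent of the labelings and of all the randomness
used to build the array. Which label the player is told does not matter, since labels can be
renamed. We claim the following for every player allowed by the lemma.
\begin{itemize}
\item[(a)] If $I\in B_j$ with probability $p\le\eta$ and $I\in A_j$ otherwise, the expected
payment is at least $V_j+p\Delta_j$.
\item[(b)] If $I$ is a fixed path outside $A_j$, the expected payment is at least
$V_j+2\eta\Delta_j$.
\end{itemize}
Since $n\in A_D$, part (b) with $j=D$ and $I=1$ proves the lemma.

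For $j=0$, inspecting only increases the payment. The marked label costs $p\alpha$ in (a) and
$\alpha$ in (b). Any other label belongs to a weak path with probability at least
$2/n\ge2\eta$. This proves the claim for $j=0$. Now let $j\ge1$ and assume the claim for $j-1$.

\medskip\noindent\emph{Only one path crosses each gap.}
Modify the player as follows. If it is about to inspect the last period of a gap after
inspecting all the earlier ones, it declines and never inspects again. In that event the
original player pays $L_{j-1}$ in this gap. The modified player pays at most
$\alpha L_j\le L_{j-1}$ from then on. So it suffices to bound from below what the modified
player pays inside the segments. A player who never inspects needs no modification.

Call the first uninspected period of gap $m$ its \emph{crossing}. Let $I_{m+1}$ be the path
whose label is named there, and let $I_1=I$. In the rest of the gap we show the player all
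records for free. Define
\[
x_m=\sigma_m(I_m),\qquad x_m'=\sigma_m(I_{m+1}),
\]
and say that the player \emph{switches} at $m$ if $x_m'\ne x_m$. A crossing reveals only one
value of the next labeling, which has two consequences.

First, condition on $W$, on $I_m$, and on the player's view before segment $m$. The label of
$I_m$ is known, and the other labels are assigned uniformly. The permutation $\sigma_m$ and the
new array keep their original laws given $W$. So segment $m$ is a game of level $j-1$ with
marked path $x_m$.

Second, $x_m'$ can be generated from $x_1,\dots,x_m$ and a random seed that is independent of
$(I,W,\sigma_1,\dots,\sigma_M)$. To see this, between crossings $m-1$ and $m$ refer to each
path $i$ by the name $\sigma_m(i)$. Under these names the losses form an independent array of
level $j-1$, padded with zeros. The labelings are independent and uniform, except that the
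first one gives $x_m$ the label already known. The next label of a named path is uniform,
whether or not the period turns out to be a crossing. All of this can be simulated from $x_m$,
and the simulation determines $x'_m$. We condition on the seed when proving
\eqref{eq:switch} and \eqref{eq:stay} below.

\medskip\noindent\emph{The payment in a segment.}
Condition as in the first consequence. If $I_m\in A_{j-1}$, then (a) applies with
$p=\phi(W_m+\kappa\one(I_m\in B_j))\le\eta$.

If $I_m\notin A_{j-1}$, then $x_m\notin A_{j-1}$ with probability at least $1-n\eta=5/6$.
Condition also on $x_m$, and apply either (b) or (a) with $p=0$. The expected payment is then
at least $V_{j-1}+\eta\Delta_{j-1}$, and $\eta\ge\phi(W_m+\kappa)$.

In all cases the conditional expected payment in segment $m$ is at least
\[
V_{j-1}+\Delta_{j-1}\big(\phi(W_m)+w_m\one(I_m\notin A_j)\big).
\]
By \eqref{eq:values}, the total expected payment is at least
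\begin{equation}\label{eq:total}
V_j+\Delta_{j-1}\sum_{m=1}^M\E[w_m;\,I_m\notin A_j].
\end{equation}

\medskip\noindent\emph{After a switch, weak paths cannot be avoided.}
Let $\mathcal S_m$ be the event that the player switches at some $s<m$. We show that
\begin{equation}\label{eq:switch}
\E[w_m;\,\mathcal S_m,\ I_m\notin A_j]\ge2\eta\,\E[w_m;\,\mathcal S_m].
\end{equation}
Fix a possible transcript $\tau=(x_1,x_1',\dots,x_{m-1},x_{m-1}')$ whose last switch is at $s$.
Let $\Gamma_A$ be the probability, given $W$, that the first $s$ pairs are as in $\tau$ and
$I_{s+1}\in A_j$. Define $\Gamma_B$ in the same way with $B_j$. Both are functions of
$W_1,\dots,W_s$.

We first check that $\Gamma_B\ge\Gamma_A/n$. Condition on $W$, on the earlier pairs, and on
$I_s=i$. Take a value $\sigma$ of $\sigma_s$ with $\sigma(i)=x_s$ and
$i'=\sigma^{-1}(x_s')\in A_j$. Then $i'\ne i$, because the player switches at $s$. Let $i''$ be
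the smallest element of $B_j\setminus\{i,\sigma^{-1}(3j)\}$, which exists since $|B_j|=3$.
Exchange the values of $\sigma$ at $i'$ and $i''$ to obtain $\sigma'$. Then $\sigma'(i)=x_s$ and
$(\sigma')^{-1}(x_s')\in B_j$. The exchange either preserves $U_s$ or moves it from a strong
path to a weak one, so $\sigma'$ is at least as likely as $\sigma$. Since $\sigma'$ and $i'$
determine $\sigma$, the map $\sigma\mapsto\sigma'$ is at most $n$-to-one. This proves
$\Gamma_B\ge\Gamma_A/n$.

Define $\chi(x,z)=\phi(z)$ for $x=3j$, $\chi(x,z)=(1-\phi(z))/|A_{j-1}|$ for $x\in A_{j-1}$, and
$\chi(x,z)=0$ otherwise. There is no switch after $s$, so
\begin{align*}
\Pp(\tau,\ I_m\in A_j\mid W)&=\Gamma_A\prod_{s<k<m}\chi(x_k,W_k),\\
\Pp(\tau,\ I_m\in B_j\mid W)&=\Gamma_B\prod_{s<k<m}\chi(x_k,W_k+\kappa).
\end{align*}
By \eqref{eq:shift},
\[
\E[w_m;\,\tau,\ I_m\in B_j]\ge\frac1{2n}\,\E[w_m;\,\tau,\ I_m\in A_j].
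\]
Summing over $\tau$ and using $1/(2n+1)\ge2\eta$ gives \eqref{eq:switch}.

\medskip\noindent\emph{Completing the induction.}
Outside $\mathcal S_m$ we have $I_m=I$. In case (b), \eqref{eq:switch} therefore gives
$\E[w_m;I_m\notin A_j]\ge2\eta\,\E w_m$. Then \eqref{eq:values} and \eqref{eq:total} prove (b).

In case (a), the observations up to the first switch all come from the path $I$. So there is a
function $\Psi$ such that $\Pp(\mathcal S_m\mid W,I)$ equals $\Psi(W)$ if $I\in A_j$, and equals
$\Psi(W+\kappa\one_{>0})$ if $I\in B_j$. Put $\beta=\E[w_m\Psi(W+\kappa\one_{>0})]$. By
\eqref{eq:shift}, $\E[w_m;\mathcal S_m]\ge\beta/2$. Hence, using $p\le\eta$ and
\eqref{eq:switch},
\begin{equation}\label{eq:stay}
\E[w_m;\,\mathcal S_m,\ I\in B_j]=p\beta\le2\eta\,\E[w_m;\,\mathcal S_m]
\le\E[w_m;\,\mathcal S_m,\ I_m\notin A_j].
\end{equation}
Adding the contribution from outside $\mathcal S_m$ gives
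\[
\E[w_m;\,I_m\notin A_j]\ge\E[w_m;\,I\in B_j]=p\,\E w_m .
\]
Now \eqref{eq:values} and \eqref{eq:total} prove (a).
\end{proof}

\section{Proof of Lemma \ref{lem:thr}}
\begin{proof}
Fix a trajectory, called the reference, and condition on $k$. Divide time into \emph{units} of
$h$ steps and \emph{epochs} of $P$ units. Let $\lambda_u$ be the level at the start of unit $u$,
before the draw.

Every probe ends with $Z\le h+\Lambda\le2h$. Within a unit the level can rise only if a probe is
abandoned, and the number of such units is at most the number of probes. Resting costs $r/r$.
So the total cost is at most
\begin{equation}\label{eq:charge}
h\sum_u\frac{\lambda_u}{r}+3h\cdot\#\{\text{probes}\}.
\end{equation}
Since $\sum_{i<r}\gamma_i\le2/Q\le2/r$, the second term has expectation at most $6H/r$.

Fix an epoch. Let $z_1,\dots,z_P$ be the average costs of the reference in its units, and let
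$\mu$ be their mean. Put
\[
d_u=z_u-\mu,\qquad \psi=\frac1P\sum_{u=1}^P\min\{(d_u)_+^2,(d_u)_+\}.
\]
For $i<r$, call unit $u$ \emph{good for $i$} if the mean of $z_u,\dots,z_v$ is at most $i/r$ for
every $v$ with $u\le v\le P$. Otherwise call it \emph{bad for $i$}.

\medskip\noindent\emph{Good units.}
A \emph{success} is the launch of a probe of level $i$, in a unit that is good for $i$, at the
current state of the reference. Costs are nonnegative, so after $a$ steps within the epoch such
a probe has paid at most $(i/r)h\lceil a/h\rceil\le(i/r)a+h$. It therefore lasts until the epoch
ends or a value smaller than $i$ is drawn. Hence the expected number of successes in the epoch
is at most
\[
1+P\sum_{i'<i}\gamma_{i'}\le1+\frac{2P\gamma_i}{Q}.
\]
Every good unit with $\lambda_u>i$ produces a success with conditional probability
$\gamma_i/S$. Since $1/\gamma_i\le P/Q$,
\begin{equation}\label{eq:good}
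\E\,\#\{u\text{ good for }i:\ \lambda_u>i\}\le\frac S{\gamma_i}+\frac{2PS}Q\le\frac{3P}r .
\end{equation}

\medskip\noindent\emph{Bad units.}
Suppose that $x=i/r-\mu>0$. Scanning from left to right, we can cover the bad units by disjoint
intervals on each of which $d_u$ has mean greater than $x$. For $0<x\le1$ and real $d$ we have
$(d-x/2)_+\le\min\{d_+^2,d_+\}/x$. Therefore
\begin{equation}\label{eq:bad}
\#\{u\text{ bad for }i\}\le\frac2x\sum_u(d_u-x/2)_+\le\frac{2P\psi}{x^2}.
\end{equation}

Write $\lambda_u=1+\sum_{i=1}^{r-1}\one(\lambda_u>i)$. Bound the terms with $i<r\mu+1$ by one.
There are at most $r\mu+1$ of them. The remaining terms occur only if $\mu\le1$, and their values
of $x$ are at least $1/r,2/r,\dots$. By \eqref{eq:good} and \eqref{eq:bad},
\begin{equation}\label{eq:epoch}
\frac1P\,\E\sum_{u=1}^P\frac{\lambda_u}r\le\mu+\frac5r+4r\,\psi\,\one(\mu\le1).
\end{equation}

\medskip\noindent\emph{Averaging over the scale.}
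Split $[H]$ into consecutive intervals of length $\Lambda P^k$. Let $\Phi_k\in[0,1]$ be the average
of $e^{-z}$ over these intervals, where $z$ is the mean cost of the reference on the interval.
For all real $d$ we have $e^{-d}-1+d\ge e^{-1}\min\{d_+^2,d_+\}$. Since $\sum_ud_u=0$, in each
epoch
\[
\frac1P\sum_ue^{-z_u}-e^{-\mu}=\frac{e^{-\mu}}P\sum_u\big(e^{-d_u}-1+d_u\big)
\ge e^{-2}\psi\,\one(\mu\le1).
\]
The average of the left side over the epochs is $\Phi_k-\Phi_{k+1}$, and these differences sum to
at most $1$. So the average of $\psi\one(\mu\le1)$ over the epochs and over $k$ is at most
$e^2/r^2$. By \eqref{eq:charge} and \eqref{eq:epoch}, the expected cost exceeds that of the
reference by at most $(6+5+4e^2)H/r\le41H/r$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}
$(i)$ The player can simulate all $S$ trajectories. Exponential weights over $S$ experts with
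losses in $[0,1]$ has regret at most $\sqrt{(T/2)\log S}$ \cite[Theorem 2.2]{cbl}.

$(ii)$ We first show that Algorithm~\ref{alg:ref} is an $(n',\epsilon')$-strategy with
\begin{equation}\label{eq:refine}
\epsilon'=\frac{42\epsilon}r,\qquad n'=nBH\le\frac{6r}{\epsilon^2}(Sr)^{r^3}\,n .
\end{equation}
Draw the sampled block of every step in advance, independently. Given these draws, the reported
cost $c_t(q)$ and final state $F_t(q)$ are fixed for every step $t$ and every state $q$. The player
can compute them for the state it picks, because $v$ reveals all losses in the sampled block.

The guarantee of $\mathcal A$ holds against every initial state, so $d\le y+\epsilon n$. Hence
$0\le c_t(q)\le1+1/\epsilon\le\Lambda$, and Lemma~\ref{lem:thr} applies conditionally on the draws.

Let $Y_t(q)$ be the loss in step $t$ of the trajectory that starts the step at $q$. Let $D_t$ be
the expected loss of resting in that step. Averaging over the sampled block gives
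\[
Y_t(q)=D_t+\epsilon nB\big(\E c_t(q)-1\big).
\]
The decision of Algorithm~\ref{alg:thr} in step $t$ is independent of the block sampled in that
step, and playing $v$ there adds at most $n$ to the loss. Let $C_t$ be the cost paid in the step
game, so that $C_t=1$ when resting. Then the expected loss in step $t$ is at most
\[
D_t+\epsilon nB(\E C_t-1)+n .
\]
Summing over the steps, the regret is at most $\epsilon nB\cdot41H/r+nH\le(42\epsilon/r)\,nBH$.
This proves \eqref{eq:refine}.

Any strategy for one round is a $(1,1)$-strategy. Refine it $D$ times, where
\[
r=\big\lceil(\log T)^{1/20}\big\rceil,\qquad D=\Big\lfloor\sqrt{\log T/\log\log T}\Big\rfloor .
\]
For large $T$ we have $r>42$. After $j$ refinements the accuracy is $\epsilon_j=(42/r)^j$, which
lies in $[r^{-j},1]$. By \eqref{eq:refine}, the final length $n_D$ satisfies
\[
\log n_D\le D^2\log r+D\big(\log6+r^3\log(Sr)\big)
\le\Big(\frac1{20}+o(1)\Big)\log T+O\big((\log T)^{9/10}\big).
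\]
So $n_D\le\sqrt T$ for large $T$. Repeating the final strategy on consecutive blocks gives regret at
most $\epsilon_DT+\sqrt T$. The claim follows because
$\log(1/\epsilon_D)=(\frac1{20}-o(1))\sqrt{\log T\log\log T}$.

$(iii)$ Let $\mathcal Z=\{b:b\notin N^*(b)\}$, and define
\[
\theta_{ab}=\one(a=b)-\one(b\in\mathcal Z),\qquad \bar\ell_\tau=\sum_{b\in\mathcal Z}\ell_\tau(b).
\]
Then $\sum_b\theta_{ab}\ell_\tau(b)=\ell_\tau(a)-\bar\ell_\tau$. By strong observability of $G^*$,
$\theta_{ab}\ne0$ implies $b\in N^*(a)$.

Run Algorithm~\ref{alg:thr} with $\Lambda=1$, using steps of $r$ rounds. For each step, draw in
advance a uniform round $\tau$ of the step and a uniform action $b$. To rest, play action $1$. To
pick a state $q$, follow the machine from $q$, and let $a$ be its action in round $\tau$. If
$\theta_{ab}\ne0$, play in that round an action that observes all of $N(a)\cup\{b\}$. The player can
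then still compute the next state, and it reports the cost
\[
c_t(q)=\tfrac12+\tfrac12\theta_{ab}\ell_\tau(b)\in[0,1].
\]
With $Y_t(q)$ as above, and with $\bar Y_t$ the sum of $\bar\ell_\tau$ over step $t$,
\[
Y_t(q)=\bar Y_t+2Kr\big(\E c_t(q)-\tfrac12\big).
\]
The decision in step $t$ is independent of that step's $(\tau,b)$. The substituted action adds at
most $1$ to the loss, and resting loses at most $r\le\bar Y_t+Kr$. So the expected loss in step $t$ is
at most $\bar Y_t+2Kr(\E C_t-\frac12)+1$. By Lemma~\ref{lem:thr}, the regret over $rH$ rounds is at
most $(82K+1)H$.

Take
\[
r=\bigg\lfloor\Big(\frac{\log T}{4\log(S\log T)}\Big)^{1/3}\bigg\rfloor .
\]
If $r<2$, the claimed bound is trivial. Otherwise $rH=r(Sr)^{r^3}\le\sqrt T$ for large $T$, and
repeating the strategy gives regret at most $(82K+1)T/r+\sqrt T$.
\end{proof}

\end{document}
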